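# A Short Proof of the Coppersmith–Lee Theorem on Parsimonious Binary-Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coppersmith and Lee gave a procedure for removing a prescribed number of vertices, at most half, from the 0/1 cube in the form of pairwise nonadjacent subcubes. They proved it optimal when each subcube is charged a subadditive function of its size. We give a short, self-contained proof of both parts of their theorem. The eight-case analysis in the original argument is replaced by a single dichotomy, and the two parts no longer need a simultaneous induction.

*Key words and phrases.* integer programming, binary encoding, cropping inequality, hypercube.

## Introduction

Polytopes appear here only as motivation (see [7] for background). The proofs use nothing beyond the graph of the cube.

Suppose that $\kappa$ configurations, such as the colors in Lee's all-different model [3], are encoded with $n=\lceil\log_2\kappa\rceil$ bits. Then $k=2^n-\kappa$ vertices of $[0,1]^n$ must be cut off. If they are grouped into pairwise nonadjacent faces, one inequality per face does this without creating fractional vertices (see [4], and [1] for a generalization). Coppersmith and Lee [2] asked how to choose the faces most cheaply. Their Theorem 2.4 states that a certain recursive procedure is optimal, and that the optimal costs satisfy an exchange inequality. We know of no proof other than theirs.

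Most of the difficulty in [2] comes from one exceptional configuration, in which a partly filled subcube can share removed faces with three neighbors. It is handled in eight cases, several with further subcases [2, Lemma 2.5]. We ask only whether sharing occurs with at least two of the neighbors. If it does not, a form of the exchange inequality for cubes of unequal sizes applies. If it does, a counting argument shows that one neighbor meets only small faces, and a greedy rearrangement finishes the proof. We also replace the weighted induction of [2, Lemma 2.2] by the connectivity of the cube.

The procedure, the decomposition along a largest face, and the comparison of solutions by combining faces are due to Coppersmith and Lee. Our Lemma 2.5 adapts their argument for the exchange inequality, and frees it from any appeal to optimality. The neighborhood bound within our Lemma 2.2 is a form of the matching extendability of the cube, proved by Limaye and Sarvate [5]. Passing between extendability and connectivity by contracting a perfect matching is a standard device (see [6]). Everything that we use is proved below.

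## 1. The Problem

A *cube* $Q$ is a copy of $\{0,1\}^d$, with two vertices adjacent when they differ in one coordinate. Its *size* $|Q|$ is its number of vertices. Fixing some coordinates gives a *subcube*, whose *address* is the string of fixed values.

A *breakup* of $Q$ is a set of subcubes, called *pieces*, any two of which are at Hamming distance at least 2. (These are the valid breakups of [2].) Geometrically, the piece that has ones on $S$ and zeros on $T$ is removed by the cropping inequality

$$\sum_{j\in S}(1-x_j)+\sum_{j\in T}x_j\ge 1.$$

A *list* is a finite multiset of numbers from $\{1,2,4,\dots\}$, and the list of a breakup records the sizes of its pieces. If these total $k$, then the breakup has *density* and *deficit*

$$\rho:=k/|Q|,\qquad \delta:=|Q|/2-k.$$

For example, the breakup $011*,\ 101*,\ 110*,\ 0000$ from [2] has list $2,2,2,1$ and deficit 1.

The nonempty intersections of the pieces with a subcube $R$ form the *induced* breakup of $R$, whose deficit we denote by $\delta(R)$. Deficits add over a partition into subcubes. We call $R$ *full* if all of its vertices are covered, and *empty* if none is. A full subcube is connected, so it lies within one piece.

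Fix $n\ge1$. A real *cost function* $c$ on $\{1,2,4,\dots,2^n\}$ is *subadditive* if $c(2s)\le 2c(s)$ whenever $2s<2^n$. The cost of a list, or of a breakup with that list, is the sum of $c$ over its terms. The two examples of [2] are $c=1$, which counts inequalities, and $c(2^{n-h})=-1/h!$, which measures the remaining volume up to an additive constant. We write $C(\rho)$ for the least cost of a breakup of $\{0,1\}^n$ with density $\rho$. Arguments of $C$ are always multiples of $2^{-n}$.

To *merge* is to replace two equal terms of a list by their sum. A list *merges into* another if it can be turned into it by zero or more such steps. No merge below creates a term of size $2^n$ or more, so merging never raises a subadditive cost. We need two facts about a list whose terms are all at most $b$, where $b$ is a power of two.

**(M1)** The list merges into the unique list with the same total whose terms are at most $b$ and whose terms below $b$ are distinct. To see this, merge equal terms below $b$ for as long as possible.

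**(M2)** If the total is at least $b$ and the terms are in nonincreasing order, then some initial segment totals exactly $b$. Indeed, each term divides both $b$ and the sum of the preceding terms, so the partial sums cannot jump over $b$. By (M1), this segment merges into the single term $b$. We call this *peeling off* $b$.

## 2. The Solution

We will compare the deficit of a breakup with the size $p$ of its largest piece. If the deficit is at least $5p/4$, there is room to merge greedily. If it is smaller, the breakup has a checkerboard pattern, apart from one exceptional configuration.

A breakup is *binary* if its pieces have distinct sizes.

**Lemma 2.1.**

(a) *If a cube is not full, then its deficit is nonnegative.*

(b) *If $0\le\rho\le 1/4$ or $\rho\in\{1/2,1\}$, and $\rho|Q|$ is an integer, then $Q$ has a binary breakup of density $\rho$.*

*Proof.* (a) This is clear in dimension 0. Otherwise, split the cube into two facets. If neither is full, use induction. If one is full, then it is a piece and the other is empty.

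(b) One piece suffices for $\rho\in\{1/4,1/2,1\}$. If $\rho<1/4$, each term $2^{-j}$ of its binary expansion has $j\ge3$. For this term, take the subcube whose first $j$ coordinates are

$$w_j:=\epsilon_j\,0^{j-3}\,11,\qquad \epsilon_j:=j\bmod 2.$$

The strings $w_j$ and $w_{j+1}$ differ in positions $1$ and $j-1$. For $l\ge j+2$, the strings $w_j$ and $w_l$ differ in positions $j-1$ and $j$. □

Consider a breakup for which $Q$ is neither empty nor full, and fix a largest piece $P$, of size $p=2^{-r}|Q|$. The subcubes having the same free coordinates as $P$ partition $Q$ into *blocks*, with addresses in $\{0,1\}^r$. After complementing coordinates, we may assume that $P$ has address $0$. A block is *even* or *odd* according to the weight of its address. Because $P$ is largest, every full block is a piece, and so its neighboring blocks are empty.

Call the breakup *regular* if all odd blocks are empty. In that case each piece lies in one block, since otherwise it would meet two adjacent blocks. Moreover, if $B_1,\dots,B_t$ are the even blocks that are not full, then

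$$\delta=\frac{tp}{2}+\sum_{i=1}^t\delta(B_i),\qquad 0\le\delta(B_i)\le \frac p2. \tag{2.1}$$

**Lemma 2.2.** *If the breakup is irregular, then $r\ge3$ and $\delta\ge (r-1)p/2$.*

*Proof.* Let $z$ be the address of a nonempty odd block. It is not adjacent to $0$, so $r\ge3$. An empty block has deficit $p/2$, a full block has deficit $-p/2$, and every other block has nonnegative deficit. It is therefore enough to show that the empty blocks outnumber the full ones by at least $r-1$.

Write $\Gamma(F)$ for the set of vertices outside $F$ that have a neighbor in $F$. Let $\pi$ delete the last bit of an address. It maps each parity class bijectively onto $\{0,1\}^{r-1}$, and addresses of opposite parity are adjacent exactly when their images are equal or adjacent. So, for a set $F$ of addresses of one parity,

$$\pi\Gamma(F)=\pi F\cup\Gamma(\pi F),\qquad |\Gamma(F)|=|F|+|\Gamma(\pi F)|.$$

Let $F_0$ and $F_1$ be the sets of even and odd full blocks. Then $\Gamma(F_0)$ and $\Gamma(F_1)$ are disjoint sets of empty blocks, so the excess of empty over full blocks is at least $|\Gamma(\pi F_0)|$.

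As $z\notin\Gamma(F_0)$, we have $\pi z\notin \pi F_0\cup\Gamma(\pi F_0)$. Hence every path from $0$ to $\pi z$ in $\{0,1\}^{r-1}$ has an interior vertex in $\Gamma(\pi F_0)$. There are $r-1$ such paths with disjoint interiors. If $\pi z$ has $m$ ones, then $m$ paths come from flipping those coordinates in the cyclic shifts of a fixed order. Each other coordinate gives one more path, which flips that coordinate first and restores it last. Thus $|\Gamma(\pi F_0)|\ge r-1$. □

Together, (2.1) and Lemma 2.2 show that

$$0<\delta<p\quad\Longrightarrow\quad\text{the breakup is regular, } t=1,\text{ and }\delta\ge p/2. \tag{2.2}$$

Next we restate the procedure of [2] in terms of deficits.

**PROCEDURE 1** (Coppersmith and Lee)

The input is a cube $Q$ and a density $\rho\in[0,1/2]\cup\{1\}$ with $\rho|Q|$ an integer. If Lemma 2.1(b) applies, use a binary breakup.

Otherwise, choose a power of two $b$ satisfying one of the three conditions below, and cut $Q$ into parallel blocks of size $b$. The odd blocks stay empty. Each even block becomes a piece, with the following exceptions.

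**Rule A:** $b/2\le\delta<b$. One block is treated recursively, with deficit $\delta-b/2$.

**Rule B:** $b<\delta\le3b/2$. One block receives a piece of size $b/2$. A second is treated recursively, with deficit $\delta-b$.

**Rule C:** $2b<\delta\le5b/2$. Three blocks hold the binary expansion of $3b-\delta\in[b/2,b)$. The first receives the term $b/2$, the second receives the term $b/4$ if it occurs, and the third receives the rest by Lemma 2.1(b).

Here $\delta$ is an integer with $0<\delta<|Q|/4$, so each condition forces $b\ge2$ and leaves enough even blocks. Rule A is always available. We call any breakup obtainable in this way a *candidate*. The procedure takes the cheapest option at each level of the recursion, and so it returns a cheapest candidate.

**Remark.** The binary case is Case 1 of [2]. To match the other cases, define $u=2^{-h}|Q|$ by $u/2<\delta\le u$.

| Case in [2] | Range | Rule and block size $b$ |
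|---|---|---|
| 2 | $\delta=u$ | A with $2u$ |
| 3 | $3u/4<\delta<u$ | A with $u$ |
| 4A, 4B | $5u/8<\delta\le3u/4$ | A with $u$, B with $u/2$ |
| 5A, 5B, 5C | $u/2<\delta\le5u/8$ | A with $u$, B with $u/2$, C with $u/4$ |

Case 5C of [2] mentions the piece of size $b/4$ without the proviso "if it occurs". It must be read with this proviso, since otherwise its remainder is negative for $\delta>9b/4$.

**Lemma 2.3.** *Suppose that a list has total $|Q|/2-\delta$ and that its terms are at most $p$, a power of two. If $\delta\ge5p/4$ or $\delta=p$, then it merges into the list of a candidate for $Q$.*

*Proof.* If the total is at most $|Q|/4$, merge the list into a binary one. Otherwise, let $s$ be the power of two with $s\le\delta<2s$, and choose a rule as follows.

| Range | $\delta=s$ | $s<\delta<5s/4$ | $5s/4\le\delta\le3s/2$ | $3s/2<\delta<2s$ |
|---|---|---|---|---|
| Rule | A | C | B | A |
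| $b$ | $2s$ | $s/2$ | $s$ | $2s$ |

We always have $p\le s$, and in the second range $p\le4\delta/5<s$. Hence $p\le b$. The recursive call has density $1/2$ in the first range and at most $1/4$ in the last two, so it returns a binary breakup. In all four ranges, therefore, the candidate's pieces smaller than $b$ have distinct sizes. Now apply (M1). □

**Theorem 2.4** (Coppersmith and Lee). *Let $c$ be a subadditive cost function.*

(1) *For every $\rho\in[0,1/2]\cup\{1\}$ that is a multiple of $2^{-n}$, Procedure 1 returns a breakup of $\{0,1\}^n$ of cost $C(\rho)$.*

(2) *For all multiples $\alpha,\beta,\gamma\in[0,1/2]$ of $2^{-n}$ with $\alpha+\beta=\gamma+1/2$,*

$$C(\alpha)+C(\beta)\ge C(\gamma)+C(1/2).$$

Both parts rest on the next lemma, which moves the deficits of two cubes into one of them. The cubes may have different sizes.

**Lemma 2.5.** *Let $Q_1,Q_2$ have breakups with deficits $\delta_1,\delta_2\ge0$, where*

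$$\delta:=\delta_1+\delta_2\le\tfrac12\min(|Q_1|,|Q_2|).$$

*Then, possibly after exchanging the indices, their combined list merges into one term $|Q_2|/2$ together with the list of a breakup of $Q_1$ with deficit $\delta$.*

*Proof.* We use induction on $|Q_1|+|Q_2|$. If one deficit is zero, take it to be $\delta_2$ and apply (M1) to the list of $Q_2$. Otherwise $0<\delta_i<|Q_i|/2$, so both breakups have pieces. Index the cubes so that their largest piece sizes satisfy $p:=p_1\le p_2$.

If $\delta\ge5p/4$, peel off $|Q_2|/2$ from the combined list. This uses up all terms larger than $p$, since they come from $Q_2$ and so total less than $|Q_2|/2$. Lemma 2.3 places the remaining terms in $Q_1$.

Suppose that $\delta<5p/4$. By (2.2) we have $\delta_i\ge p_i/2$, which forces $p_2=p$ and $\delta_1,\delta_2<p$. By (2.2) again, both breakups are regular with $t=1$. Their two exceptional blocks have total deficit $\delta-p<p/4$. By induction, the pieces in these blocks merge into a term $p/2$ and the list of a breakup of one cube of size $p$.

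The full blocks of $Q_2$, together with one full block of $Q_1$, merge into $|Q_2|/2$. This leaves two even blocks of $Q_1$ free. Put a piece of size $p/2$ in one of them, and the breakup just obtained in the other. □

*Proof of Theorem 2.4.* For (2), apply Lemma 2.5 to optimal breakups of densities $\alpha$ and $\beta$ in two copies of $\{0,1\}^n$. Their deficits total $(1/2-\gamma)2^n\le2^{n-1}$. The combined list merges into the term $2^{n-1}$ and the list of a breakup of density $\gamma$. These cost at least $C(1/2)+C(\gamma)$.

For (1), we prove the following by induction on $|Q|$:

$$\textit{The list of every breakup of } Q \textit{ merges into the list of a candidate for } Q. \tag{2.3}$$

If Lemma 2.1(b) applies, this follows from (M1). So let $1/4<\rho<1/2$, and let $P$, $p$ and $r$ be as defined before Lemma 2.2. By Lemma 2.3, we may assume that

$$0<\delta<5p/4,\qquad \delta\ne p.$$

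**The regular case.** By (2.1), either $t=1$ and $p/2\le\delta<p$, or $t=2$ and $p<\delta<5p/4$. If $t=1$, induction in $B_1$ gives a candidate of Rule A with $b=p$. If $t=2$, Lemma 2.5 merges the pieces in $B_1$ and $B_2$ into a term $p/2$ and the list of a breakup of one block. Induction in that block gives a candidate of Rule B with $b=p$.

**The irregular case.** Lemma 2.2 forces $r=3$. The three neighbors of $P=000$ are empty, so the nonempty odd block is $D=111$. Its neighbors

$$X=110,\qquad Y=101,\qquad Z=011$$

are therefore not full. Neither is $D$, since then $X,Y,Z$ would be empty and $\rho=1/4$. So these four blocks have nonnegative deficits. The sum of these deficits is $\eta:=\delta-p$, and $0<\eta<p/4$.

By induction, it suffices to merge our list into either

(i) a term $2p$ and the list of a breakup of a cube of size $2p$ with deficit $\eta$, or

(ii) terms $p,p,p/2$ and the list of a breakup of a cube of size $p$ with deficit $\eta$.

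Indeed, (i) leads to a candidate of Rule A with $b=2p$, and (ii) to a candidate of Rule B with $b=p$.

Each piece other than $P$ is a subcube avoiding the blocks $100,010,001$. It therefore lies in $X\cup D$, in $Y\cup D$, or in $Z\cup D$. Say that two blocks *share* a piece if it meets both.

*Suppose that $D$ shares pieces with at most one of $X,Y,Z$.* By symmetry, each piece other than $P$ lies in one of the disjoint cubes $X\cup D$, $Y$, $Z$. Apply Lemma 2.5 to $Y$ and $Z$, obtaining a term $p/2$ and a breakup of a cube of size $p$. Apply it again to this cube and $X\cup D$. If the deficit ends up in the smaller cube, then the terms set aside, counting $P$, are $p,p/2,p$, and we have (ii). If it ends up in the larger cube, they are $p,p/2,p/2$. These merge into $2p$, and we have (i).

*Suppose instead that $D$ shares pieces with two of them, say $X$ and $Y$.* The cubes $X\cup D$ and $Y\cup D$ are neither empty nor full, and each has size $2p$ and deficit at most $\eta$. We claim that their induced breakups are not both regular.

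Assume that the one on $X\cup D$ is regular, and call the blocks determined by its own largest piece *cells*. A piece shared by $X$ and $D$ lies in one cell. The cells are parallel, so every cell has half of its vertices in $X$ and half in $D$. By (2.1), the even cells that are not full have total size at most $2\eta$. The full cells thus cover at least $p-2\eta>p/2$ vertices, and so the pieces shared with $X$ cover more than $p/4$ vertices of $D$. If $Y\cup D$ were regular too, the pieces shared with $Y$ would cover more than $p/4$ further vertices of $D$. This contradicts $\delta(D)\ge0$ and proves the claim.

So we may assume that $X\cup D$ is irregular, with largest induced piece of size $q=2^{-r'}\cdot2p$. Lemma 2.2 gives $r'\ge3$ and $\eta\ge(r'-1)q/2$. If $r'=3$, this says that $\eta\ge p/4$, which is false. Hence

$$\eta\ge 3q/2.$$

Every piece meeting $X$ lies in $X\cup D$, and so has size at most $q$. Consequently, the terms at most $q$ in our list total at least $p/2-\delta(X)\ge p/2-\eta$.

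The whole list totals $3p-\eta$. Peel off $p$ twice. What is left totals $p-\eta\in(p/2,p)$, so its terms are at most $p/2$ and we can peel off $p/2$. The remaining terms are the smallest in the list and total $p/2-\eta$, so they are all at most $q$. Since $\eta\ge5q/4$, Lemma 2.3 merges them into the list of a breakup of a cube of size $p$. We have reached (ii), which proves (2.3).

Applying (2.3) to an optimal breakup of $\{0,1\}^n$ gives (1). □

**Remark.** If $c$ is strictly subadditive, as is assumed in [2], then every merge lowers the cost. In that case (2.3) also shows that every optimal breakup has exactly the piece sizes of some candidate.
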